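# A SHORT CONVERGENCE PROOF FOR A CORRECTED CHOLESKY UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Mahmood (2012) asserts that his Cholesky update is well defined and locally convergent near a minimizer at which the Hessian is positive definite and Hölder continuous. We show that this is false in every dimension $n\ge2$ and for every such function: from some starting data arbitrarily close to the solution, the second step does not exist. We then change one step of the construction, which gives the known factored form of the BFGS update. For the corrected update, with unit steps and the original hypotheses, we prove the full conclusion of the theorem, together with superlinear convergence and an explicit rate. The proof needs two short estimates and one decreasing quantity.

Keywords: Unconstrained Optimization, Cholesky Factorization, BFGS Update, Local Convergence

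## ABSTRAK

Teorema kekonvergenan lokal Mahmood untuk pembaruan Cholesky tidak berlaku sebagaimana dinyatakan untuk $n\ge2$. Kami memperbaiki pembaruan tersebut sehingga menjadi bentuk terfaktor metode BFGS yang telah dikenal. Dengan asumsi yang sama, kami memberikan bukti singkat bahwa metode yang diperbaiki, dengan panjang langkah satu, konvergen secara lokal dan superlinear.

Kata Kunci: Optimasi Tak Berkendala, Faktorisasi Cholesky, Pembaruan BFGS, Kekonvergenan Lokal

## INTRODUCTION

Let $f:R^n\to R$ have a stationary point $x^*$. Two things are required throughout:

1. $f$ is twice continuously differentiable near $x^*$, and its Hessian is Hölder continuous at $x^*$.
2. $\nabla^2f(x^*)$ is positive definite.

Mahmood (2012), adapting a method of Hart (1990), updates a lower triangular factor $L$ of the Hessian approximation row by row. His Theorem 2 claims that the resulting iteration is well defined and locally convergent. **That theorem is false for $n\ge2$** (Proposition 1), so it cannot be proved as stated. We prove its conclusion, under the same hypotheses, for a corrected update (Theorem 2). His general convergence criterion is true, and Theorem 1 gives it a short proof.

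The corrected update is the factored BFGS update of Goldfarb (1976) and Dennis and Schnabel (1981). Its local superlinear convergence is due to Broyden, Dennis and Moré (1973). Rates of order $k^{-k/2}$ were found by Rodomanov and Nesterov (2022) and Jin and Mokhtari (2023). What we contribute on this side is a shorter proof.

The closest earlier proofs are those of Broyden, Dennis and Moré and of Jin and Mokhtari. They expand the rank-two update formula and estimate its terms, prove linear convergence by induction, and then make a further argument for superlinear convergence. Here the rank-two formula is never used, and a single inequality, (13), both closes the induction and gives superlinear convergence.

Three ideas are borrowed:

- The Frobenius error, and its decrease under a projection, come from Broyden, Dennis and Moré (1973) and Dennis and Moré (1974).
- Adding a multiple of the iterate error to the matrix error is a standard Lyapunov device. Kumada, Marumo and Takeda (2026) use it for another BFGS variant.
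- The use of the arithmetic–geometric mean inequality in Corollary 1 follows the two papers on rates.

No lemma of Mahmood and no quasi-Newton convergence theorem is used. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

## THE CHOLESKY UPDATE

Let $L$ be lower triangular and invertible, and put $B=LL^T$ and $H=B^{-1}$. One step of the method is

$$s=-H\nabla f(x),\qquad x^+=x+s,\qquad y=\nabla f(x^+)-\nabla f(x).\tag{1}$$

The method stops if $\nabla f(x)=0$. When $s^Ty>0$, Mahmood takes

$$r=\sqrt{\frac{s^Ty}{s^TBs}}\;L^Ts,\qquad\text{so that } r^Tr=s^Ty,\tag{2}$$

and seeks a lower triangular $L^+$ with

$$L^+r=y,\qquad (L^+)^Ts=r.\tag{3}$$

His printed formulas are

$$l^+_{ij}=\frac{y_ir_j}{\sum_{k=i}^n r_k^2}\quad(j\le i<n),\qquad l^+_{nj}=\frac{r_j-\sum_{k=j}^{n-1}l^+_{kj}s_k}{s_n}.\tag{4}$$

The first denominator appears to be misprinted. For this reason Proposition 1 treats both (4) and every lower triangular solution of (3).

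The correction keeps (1), (2) and the system (3), but solves (3) before imposing triangularity. Put

$$J=L+\frac{(y-Lr)\,r^T}{r^Tr},\tag{5}$$

and let the **corrected update** be any lower triangular $L^+$ with

$$L^+(L^+)^T=JJ^T.\tag{6}$$

Since $J-L$ has rank at most one, plane rotations produce $L^+$ in $O(n^2)$ operations (Gill, Golub, Murray and Saunders, 1974). For $n=1$ we have $J=y/r=r/s$, which agrees with (4).

**Lemma 1**

Let $s^Ty>0$, $P=ss^T/s^Ts$ and $Q=I-P$. Then $J$ solves (3) and is invertible, and $H^+=(JJ^T)^{-1}$ satisfies

$$H^+y=s,\qquad QH^+Q=QHQ.\tag{7}$$

**Proof**

Clearly $Jr=y$. Since $r^Tr=s^Ty$ and $L^Ts$ is parallel to $r$,

$$J^Ts=L^Ts+r-\frac{r^TL^Ts}{r^Tr}\,r=r.$$

Hence $JJ^Ts=y$. If $z\perp s$, then $L^{-1}z\perp r$, so $JL^{-1}z=z$. The range of $J$ thus contains $s^\perp$ and the vector $y\notin s^\perp$. Therefore $J$ is invertible and $J^{-1}Q=L^{-1}Q$. Multiplying each side of this equation on the left by its own transpose gives $QH^+Q=QHQ$. ∎

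## THE CONVERGENCE OF THE UPDATE

The hypotheses are those of Mahmood.

**Assumption I**

The gradient $\nabla f$ is continuously differentiable on an open convex set $D$ containing $x^*$, and $\nabla f(x^*)=0$. There are $K,p>0$ such that

$$\|\nabla^2f(x)-\nabla^2f(x^*)\|\le K\|x-x^*\|^p\qquad(x\in D).$$

**Assumption II**

$\nabla^2f(x^*)=L^*(L^*)^T$, where $L^*$ is lower triangular and invertible.

Neighbourhoods of $L^*$ are taken among lower triangular matrices, and $\kappa=\|L^*\|\,\|(L^*)^{-1}\|$. We first show that a correction is necessary.

**Proposition 1**

Let $n\ge2$ and let $f$ satisfy Assumptions I and II. Every neighbourhood of $(x^*,L^*)$ contains a pair $(x,L)$ with $s^Ty>0$ and the following property. If $L^+$ is given by (4), or is any lower triangular matrix with $L^+r=y$, then the equation for the next step,

$$L^+(L^+)^Ts^+=-\nabla f(x^+),$$

has no solution.

**Proof**

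Put $A=\nabla^2f(x^*)$. By the inverse function theorem, for small $t>0$ there are points $x,x'$, tending to $x^*$ as $t\to0$, with

$$\nabla f(x)=t^2e_1+te_2,\qquad \nabla f(x')=t^2e_1,\qquad s:=x'-x=-tA^{-1}e_2+o(t).$$

Then $z=-\nabla f(x)-As$ is $o(\|s\|)$. So the symmetric matrix

$$B=A+\frac{zs^T+sz^T}{s^Ts}-\frac{(z^Ts)\,ss^T}{(s^Ts)^2}$$

tends to $A$, and it satisfies $Bs=-\nabla f(x)$. Let $L$ be its Cholesky factor with the same diagonal signs as $L^*$. Then $L\to L^*$.

From $(x,L)$, step (1) gives $x^+=x'$ and $y=-te_2$, and $s^Ty>0$ for small $t$. Since $l_{11}(L^Ts)_1=(Bs)_1=-t^2$, we have $r_1\ne0$, whereas $y_1=0$. Both (4) and the equation $l_{11}^+r_1=y_1$ therefore force $l^+_{11}=0$. The first row of $L^+(L^+)^T$ is then zero, but the first entry of $\nabla f(x^+)$ is $t^2\neq0$. ∎

In this construction $\|s\|/|r_1|\to\infty$. This contradicts Lemma 7 of Mahmood (2012), on which his proof depends.

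**Normalization**

The substitution $\xi=(L^*)^T(x-x^*)$ multiplies $s$ on the left by $(L^*)^T$, and multiplies $\nabla f,y,L,J,L^+$ on the left by $(L^*)^{-1}$. It leaves $r$ unchanged. It therefore preserves (1), (2), (5), (6), triangularity, and the assumptions with a new $K$. A ratio of two distances to $x^*$ changes by a factor of at most $\kappa$.

In these *normalized coordinates*, $x^*=0$ and $L^*=I$. Fix $R>0$ such that the ball $\|x\|\le R$ lies in $D$, and write

$$E=H-I,\qquad d=\|E\|_F,\qquad \sigma=K\|x\|^p,\qquad w=\frac{\|Es\|}{\|s\|}\le d.$$

Integrating the Hessian along a segment gives

$$\|\nabla f(u)-\nabla f(v)-(u-v)\|\le\sigma\|u-v\|\qquad\text{if }\|u\|,\|v\|\le\|x\|\le R.\tag{8}$$

**Lemma 2**

In normalized coordinates, let $0<\|x\|\le R$ and $d,\sigma\le\frac14$. Then $s\ne0$ and

$$\|x^+\|\le(2w+3\sigma)\|x\|.\tag{9}$$

**Proof**

By (8), $\|x-\nabla f(x)\|\le\sigma\|x\|$, so $\nabla f(x)\ne0$ and $s\neq0$. Since $x=x^+-s$,

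$$x^+=H(x-\nabla f(x))-Ex=H(x-\nabla f(x))+Es-Ex^+.$$

Hence $\|x^+\|\le\frac54\sigma\|x\|+w(\|x\|+\|x^+\|)+d\|x^+\|$. As $w+d\le\frac12$, (9) follows. ∎

In the original coordinates, Lemma 2 implies that

$$\frac{\|x^+-x^*\|}{\|x-x^*\|}\to0\qquad\text{as }(x,L)\to(x^*,L^*),\ x\ne x^*.\tag{10}$$

This already gives the general criterion, which is Theorem 1 of Mahmood (2012). The proof of Theorem 2 does not depend on it.

**Definition 1**

An update rule has *bounded deterioration* if there are a neighbourhood $N$ of $(x^*,L^*)$ and constants $\alpha_1,\alpha_2\ge0$ such that the rule is defined on $N$ and each of its outputs there satisfies

$$\|L^+-L^*\|\le(1+\alpha_1m)\|L-L^*\|+\alpha_2m,\qquad m=\max\{\|x-x^*\|,\|x^+-x^*\|\}^p.$$

Any fixed matrix norm may be used here.

**Theorem 1**

Let Assumptions I and II hold, let the update rule have bounded deterioration, and let $\rho\in(0,1)$. For $(x_0,L_0)$ near enough to $(x^*,L^*)$, the iteration is well defined, $\|x_{k+1}-x^*\|\le\rho\|x_k-x^*\|$ for all $k$, and $L_k,L_k^{-1}$ are bounded. If a subsequence of $L_k$ tends to $L^*$, the convergence is q-superlinear.

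**Proof**

Put

$$M=1+\frac{\alpha_1+\alpha_2}{1-\rho^p},\qquad W=\|L-L^*\|+M\|x-x^*\|^p.$$

By (10) there is $a\in(0,1]$ such that, whenever $W\le a$, the pair lies in $N$, $L$ is invertible, and $\|x^+-x^*\|\le\rho\|x-x^*\|$. In that case $m=\|x-x^*\|^p$, and

$$W^+\le\|L-L^*\|+(\alpha_1+\alpha_2+M\rho^p)\,m\le W.$$

So the condition $W\le a$ persists, and the $L_k$ stay in a compact set of invertible matrices. If a subsequence of $L_k$ tends to $L^*$, the nonincreasing sequence $W_k$ tends to $0$, and (10) gives superlinear convergence. ∎

We now turn to the corrected update.

**Lemma 3**

Under the hypotheses of Lemma 2, suppose that $\|x^+\|\le\|x\|$. Then the corrected update is defined, $L^+$ is invertible, and

$$d^+\le\sqrt{d^2-w^2}+5\sigma.\tag{11}$$

**Proof**

By (8), $\|y-s\|\le\sigma\|s\|$. So $s^Ty>0$, and Lemma 1 applies. By (7),

$$E^+=QEQ+E^+P+PE^+Q,\qquad E^+s=H^+(s-y).$$

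By Pythagoras' theorem,

$$\|QEQ\|_F^2\le\|EQ\|_F^2=\|E\|_F^2-\|EP\|_F^2=d^2-w^2.$$

Since $E^+$ is symmetric, each of the other two terms has Frobenius norm at most $\|E^+s\|/\|s\|\le(1+d^+)\sigma$. Thus

$$d^+\le\sqrt{d^2-w^2}+2\sigma(1+d^+).$$

With $d,\sigma\le\frac14$ this gives $d^+\le\frac32$. Substituting that bound on the right gives (11). ∎

**Theorem 2**

Let $f$ satisfy Assumptions I and II, and let $\rho\in(0,1)$. There is a neighbourhood $D_1\times D_2$ of $(x^*,L^*)$ such that, from each $(x_0,L_0)$ in it, iteration (1) with the corrected update (2), (5), (6) is well defined, $L_k$ and $L_k^{-1}$ are bounded, and

$$\|x_{k+1}-x^*\|\le\rho\|x_k-x^*\|\qquad\text{for all }k.$$

The iteration either stops at $x^*$ or converges to $x^*$ q-superlinearly.

**Proof**

After replacing $\rho$ by $\rho/\kappa$, we may work in normalized coordinates. Put

$$M=\frac5{1-\rho^p},\qquad V=d+M\sigma.$$

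Since $V$ is continuous and vanishes at $(0,I)$, we can choose $D_1\times D_2$ on which $L$ is invertible and

$$\|x\|\le R,\qquad V\le\rho/4.\tag{12}$$

Suppose that (12) holds and $x\ne0$. Then $d,\sigma\le\frac14$, and Lemma 2 gives $\|x^+\|\le2V\|x\|\le\rho\|x\|$. Hence $\sigma^+\le\rho^p\sigma$. By Lemma 3 the update is defined, and

$$V^+\le\sqrt{d^2-w^2}+(5+M\rho^p)\sigma=\sqrt{d^2-w^2}+M\sigma.$$

Squaring yields

$$(V^+)^2\le V^2-w^2.\tag{13}$$

So (12) holds at every step, and the iteration is well defined and contracts by the factor $\rho$. The eigenvalues of $H_k$ lie in $[\frac34,\frac54]$, which bounds $L_k$ and $L_k^{-1}$.

Summing (13) gives $\sum_kw_k^2\le V_0^2$. If the iteration does not stop, then $w_k\to0$ and $\sigma_k\to0$, and (9) gives $\|x_{k+1}\|/\|x_k\|\to0$. ∎

**Corollary 1**

Under the hypotheses of Theorem 2, and for starting pairs in the neighbourhood chosen in its proof,

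$$\|x_k-x^*\|\le\kappa\,k^{-k/2}\,\|x_0-x^*\|\qquad(k\ge1).$$

**Proof**

In normalized coordinates, put $q_j=\|x_{j+1}\|/\|x_j\|$ for each step taken. By (9), (13) and $\sigma_j\le\rho^{pj}\sigma_0$,

$$\Big(\sum_jq_j^2\Big)^{1/2}\le2V_0+\frac{3\sigma_0}{1-\rho^p}\le3V_0<1.$$

The arithmetic–geometric mean inequality gives $q_0\cdots q_{k-1}\le k^{-k/2}$. Returning to the original coordinates costs the factor $\kappa$. ∎

## NUMERICAL RESULTS

The two updates can be compared in exact arithmetic. Take $f(x)=\frac12\|x\|^2$ on $R^2$, with $L^*=I$. For $0<t\le\frac14$ and $0\le\eta\le\frac14$, start from

$$L_0=\begin{bmatrix}1&0\\t&1\end{bmatrix},\qquad x_0=t\,(\eta+t,\ 1+t\eta+t^2)^T.$$

This pair tends to $(x^*,L^*)$ as $t\to0$. The first step gives

$$s=y=-t(\eta,1)^T,\qquad x_1=t^2(1,\eta+t)^T,\qquad r=-t\tau(\eta+t,1)^T,$$

where $\tau^2=(1+\eta^2)/(1+(\eta+t)^2)$ and $\tau>0$.

Table 1. The second step when $\eta=0$.

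| Update | $L_1L_1^T$ | $x_2$ |
|---|---|---|
| Formula (4), or the triangular solution of (3) | $\mathrm{diag}(0,\,1)$ | does not exist |
| Corrected update | $\mathrm{diag}\big((1+t^2)^{-1},\,1\big)$ | $(-t^4,0)^T$ |

Excluding the singular cases does not save the original theorem. For $\eta>0$, formula (4) gives $l_{11}^+=\eta\tau(\eta+t)/(1+\eta^2)$, and (3) gives $l_{11}^+=\eta/(\tau(\eta+t))$. In both cases $l_{22}^+=\tau$, so $L_1$ is invertible and $x_2$ exists. However, for fixed $t$,

$$x_1^T(x_1-x_2)=\|L_1^{-1}x_1\|^2\ge\frac{t^4}{(l_{11}^+)^2}\to\infty\qquad(\eta\to0),$$

so $\|x_2\|\to\infty$.

Now alter $f$ smoothly outside the unit disc so that it is constant for $\|x\|\ge2$. Assumptions I and II still hold, and $x_0,x_1,L_1,x_2$ are unchanged. For small $\eta>0$ the original method then stops at a stationary point $x_2\ne x^*$. By continuity, it does so from an open set of starting pairs that meets every neighbourhood of $(x^*,L^*)$.

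## CONCLUSION

Under Assumptions I and II, the local convergence theorem for the original Cholesky update holds for $n=1$ and fails for all $n\ge2$. No further condition on $f$ can restore it, and neither can any other lower triangular solution of (3) with $r$ given by (2). Once (3) is solved before the factor is made triangular, the whole conclusion holds, with superlinear convergence in addition. It follows from the two identities (7) and the inequality $(V^+)^2\le V^2-w^2$. All of these results concern unit steps, and we make no claim about the line-search experiments reported by Mahmood.
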